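# Duplicate Filtering in Evidence Markets: Tight Limits on Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

The evidence markets of Hossain, Andrade, Zang and Chen (2026) resolve a question from the first $K$ pieces of evidence they collect. Their incentive guarantee rests on stability: withholding one item changes the record by one item. Their verifier must also reject semantic duplicates. We show that these two requirements conflict, and we determine by how much.

We model evidence as points of an arbitrary metric space, arriving in worst-case order. A filter decides on each item irrevocably when it arrives. It must never admit two items within distance $1$, and it must admit any item farther than $c$ from all earlier submissions. For every fixed $c\ge1$, the least worst-case expected change in the record that one item can cause, over all randomized filters, is

$$\Theta\big(K^{1/L}\big),\qquad L=\lfloor\log_2c\rfloor+1 .$$

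A simple rule based on random vetoes attains this rate. For filters that do not see which alternative an item supports, at any fixed temperature and liquidity, the optimal bound on a one-item trader's belief shift is $\Theta(K^{1/L-1})$, as is the optimal bound on her gain from withholding. The $O(1/K)$ guarantee of the unfiltered market is therefore unattainable at every fixed tolerance.

## 1. Introduction

A prediction market normally settles on an event that its traders cannot affect. Hossain et al. (2026) propose a market that settles on evidence supplied by the traders themselves. Once $K$ items have been collected, each alternative is scored by the fraction of items supporting it, and the winner is drawn from a softmax of the scores at temperature $\tau$. Two requirements make this design credible.

The first is stability. Their Theorem 1 shows that a trader with $w$ items can move the resolution probabilities by at most $w/(\tau K)$ through withholding, whatever evidence arrives later. Their approximate incentive compatibility is derived from this bound. The proof holds the other traders' evidence fixed and fills the vacated slots with fresh items, which is valid when every submission counts.

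The second is that some submissions must not count. Their Section 6.1 asks the verifier to reject semantic duplicates of evidence already collected, since a trader could otherwise fill the record with paraphrases. But then one submission affects which later submissions count, and the stability proof no longer applies.

LLM evaluation shows the difficulty. Suppose that $K/2$ future test questions favor model 1. They are distinct from each other, but each resembles one generic question held by the current trader. If she submits it, they are all rejected. If she withholds it, they make up half of the record. There is a natural repair: let the verifier also reject questions that are only loosely similar, so that these $K/2$ questions exclude each other in either case. We ask how much stability any such repair can recover.

**Our Contribution:** We give matching bounds for general metric spaces and worst-case streams. Section 3 defines filters with tolerance $c$, the ratio between the distance at which evidence must be treated as new and the distance at which it must be treated as a duplicate. Section 4 proves that under every such filter, some single item changes the record by $\Omega_c(K^{1/L})$ items. The exponent is $1$ for $c<2$, then $1/2$ for $2\le c<4$, then $1/3$ for $4\le c<8$, and so on. For filters that do not see outcomes, this instability passes to beliefs, under the softmax and under every other score-based rule that usually selects a clear leader. Section 5 gives a filter that attains each exponent on streams of any length, and determines a one-item trader's gain from withholding. Section 6 extends the bound on the record to fallible verifiers. It also treats the stricter requirement that every rejected item be close to an admitted one. There we match the exponent up to a constant factor, provided the stream has polynomial length and $c$ is at least polylogarithmic.

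## 2. Related Work

**Markets whose traders affect the outcome:** Shi et al. (2009) design prediction mechanisms for traders who can influence the event, and Freeman et al. (2017) study arbiters who hold positions. Hossain et al. (2026) build on the market scoring rule of Hanson (2007) and control this influence through the temperature. We keep their record, resolution rule and payments, and study the influence that passes through their verifier.

**Sensitivity of deduplication:** The example in the introduction is the hub-and-spokes configuration that Debenedetti et al. (2024) use to attack the privacy of deduplicated training data. It is the closest earlier negative result that we know of, and it contains the idea for our case $c<2$. It gives no lower bound for $c\ge2$, because the spokes are within distance $2$ of each other. Hu et al. (2024) bound the sensitivity of a particular offline deduplication procedure. Berriaud and Wattenhofer (2026) axiomatize offline weightings that are robust to approximate clones. To our knowledge, no earlier work gives the optimal sensitivity of online filters as a function of their tolerance.

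**Stable independent sets:** Our notion of sensitivity is a worst-case relative of that of Varma and Yoshida (2021). Censor-Hillel et al. (2016) show that the greedy maximal independent set in a uniformly random order changes by $O(1)$ vertices in expectation when one vertex is deleted. A whole collection can therefore be deduplicated stably, and our obstruction comes from deciding on arrival. Their lower bound for deterministic algorithms uses a chain of single deletions, as does the last step of ours.

**Random thinning:** Our optimal filter is a soft-core thinning in the tradition of Matérn (1960) and Teichmann et al. (2013). What is new is the choice of veto probabilities and its optimality. Section 6.2 also uses random priorities in the manner of Luby (1986).

## 3. Model

**Evidence and Filters:** Items of evidence are points of a finite metric space with distance $d$. Two items are *duplicates* if their distance is at most $1$. A *stream* $S$ is a finite sequence of items, and $S-D$ is the stream with the items of $D$ removed. A *filter* admits or rejects each item on arrival and never revises a verdict. It may be randomized, remember all submissions, and be tailored to $K$ and to the metric space.

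**Definition 1.** For $c\ge1$, a *$c$-filter* is a filter that satisfies the following in every finite metric space.

- Axiom 1: It never admits two items that are duplicates of each other.
- Axiom 2: It admits every item whose distance from all earlier submissions exceeds $c$.

It is *covering* if it also admits every item whose distance from all earlier *admitted* items exceeds $c$.

Rejecting exactly the duplicates of admitted items is the covering $1$-filter. Our lower bounds apply to all $c$-filters, covering or not. Throughout, $L=\lfloor\log_2c\rfloor+1$, so that $2^{L-1}\le c<2^L$. Asymptotic notation in formal statements hides only absolute constants.

**Definition 2.** The *record* $\mathrm{Rec}(S)$ consists of the first $K$ admitted items, or all of them if there are fewer. The *sensitivity* of a filter is the supremum, over metric spaces, streams $S$ and items $e$ of $S$, of

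$$\sum_u\big|\Pr[u\in \mathrm{Rec}(S)]-\Pr[u\in \mathrm{Rec}(S-e)]\big| .$$

Under any coupling of the two runs, this sum is at most the expected size of the symmetric difference of the records. Our upper bounds control that larger quantity.

**Market Structure:** There are $n$ alternatives, and $X_{ie}\in\{0,1\}$ indicates whether item $e$ supports alternative $i$. As in Section 6.1 of Hossain et al., these outcomes are computed after admission. We assume that the filter does not see them and that any assignment of outcomes to items is possible. The scores and the resolution belief are

$$\theta_i=\frac1K\sum_{e\in\mathrm{Rec}(S)}X_{ie},\qquad q(S)=\mathbb E\,[\mathrm{softmax}(\theta/\tau)] .$$

A trader who holds $e$ and expects the stream $S$ compares $q(S)$ with $q(S-e)$.

The trader may also condition on the verdicts issued before she arrives. These have the same law under $S$ and $S-e$, so the unconditional gap is an average of conditional gaps. Each of our lower bounds therefore holds for some history of positive probability.

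## 4. Beliefs under Duplicate Filtering

We begin with many distant items, all of which the filter must admit. We then repeatedly select some of them and halve their mutual distances, making sure that the filter still tends to admit those we select. After $L$ rounds the selected items are duplicates, so only one can remain. In some round, therefore, moving a few items has caused many others to be rejected.

For this to work, the filter must be unable to tell on arrival that an item has been moved. The following metrics have that property.

**Lemma 1.** *For positive numbers $a_1,\dots,a_N$, the formula*

$$d(u,v)=d(v,u)=\max\{a_u,\;a_v-a_u\}\qquad(u<v)$$

*defines a metric on $[N]$.*

*Proof.* Let $u<v<z$. Each of the three distances is a maximum of two terms, and we bound each term by the sum of the other two distances.

- For $d(u,v)$: we have $a_u\le d(u,z)$ and $a_v-a_u\le a_v\le d(v,z)$.
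- For $d(u,z)$: we have $a_u\le d(u,v)$ and $a_z-a_u=(a_v-a_u)+(a_z-a_v)\le d(u,v)+d(v,z)$.
- For $d(v,z)$: we have $a_v=(a_v-a_u)+a_u$ and $a_z-a_v\le a_u+(a_z-a_u)$. Both are at most $d(u,v)+d(u,z)$. ∎

Fix $N\le K$. For $a\in\{1,2,4,\dots,2^L\}^N$, let $S(a)$ consist of the *main items* $1,\dots,N$ with this metric, followed by $K$ *padding items* at distance $2^L$ from everything else. This is still a metric, because no distance exceeds $2^L$. A *test stream* is some $S(a)$ with any set of main items removed. In a test stream every admitted main item enters the record, and by Axiom 2 the padding fills the remaining slots in order.

Call a filter *symmetric* if, on prefixes of test streams, the law of its verdicts depends only on the matrix of distances. To reduce to this case we use a theorem of Solecki (2005): *every finite metric space $A$ is contained in a finite metric space $B$ such that every isometry between two subsets of $A$ extends to an isometry of $B$ onto itself.*

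**Lemma 2.** *For every $c$-filter $F$ there is a symmetric filter $\bar F$ on test streams, satisfying both axioms, that runs $F$ on a random isometric copy of its input. The random isometry does not depend on the input.*

*Proof.* Let $A$ be the disjoint union of the finitely many spaces $S(a)$, placed at mutual distance $2^L$, and let $B$ be given by Solecki's theorem. The filter $\bar F$ draws a uniformly random isometry $\phi$ of $B$ and runs $F$ on the image of its input. Both axioms are preserved. If two prefixes have the same distance matrix, some isometry $\psi$ of $B$ maps one to the other in order. Since $\phi\psi$ is also uniform, their verdicts have the same law. ∎

A difference of expectations between $S$ and $S-e$ under $\bar F$ is an average of the corresponding differences between $\phi(S)$ and $\phi(S)-\phi(e)$ under $F$. Some $\phi$ attains at least the average. It thus suffices to prove Theorems 1–3 for symmetric filters. All three follow from the next lemma.

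**Lemma 3.** *Fix a symmetric $c$-filter and thresholds $0=\varepsilon_0\le\dots\le\varepsilon_L<1/2$. Let $G:\{0,\dots,N\}\to\mathbb R$ have all its increments $G(y+1)-G(y)$ in $[\lambda,\Lambda]$, where $\lambda>0$. Suppose that*

$$\gamma=\min_{1\le j\le L}(\lambda\varepsilon_j-\Lambda\varepsilon_{j-1})>0 .$$

*Then there are a test stream $S$, a main item $e$ of $S$, and a set $U$ of other main items such that the number $Y$ of admitted items of $U$ satisfies*

$$\big|\mathbb E_S\,G(Y)-\mathbb E_{S-e}\,G(Y)\big|\ \ge\ \frac\gamma2\,\big(N^{1/L}-1\big).$$

*Proof.* We construct vectors $a^0,\dots,a^L$ and nonempty sets $W_0\supseteq\dots\supseteq W_L$ with two properties:

1. All entries of $a^j$ are at least $2^{L-j}$, with equality exactly on $W_j$.
2. In $S(a^j)$, each item of $W_j$ is rejected with probability at most $\varepsilon_j$.

Start with $a^0=(2^L,\dots,2^L)$ and $W_0=[N]$. All distances equal $2^L>c$, so Axiom 2 gives the second property.

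For round $j$, put $\rho=2^{L-j}$ and start from $a=a^{j-1}$. Scan the items $u\in W_{j-1}$ in order of arrival. If $u$ is rejected with probability at most $\varepsilon_j$ in the current stream $S(a)$, lower $a_u$ from $2\rho$ to $\rho$ and place $u$ in $W_j$. Otherwise leave it alone. Let $a^j$ be the final vector.

*Lowering $a_u$ changes no distance among the first $u$ items.* Indeed, every $v<u$ has $a_v\ge\rho$, so $a_u-a_v\le a_v$ both before and after the change, and $d(v,u)=a_v$ in both cases. The filter is online and symmetric, so the rejection probability of $u$ is unaffected by this change or by any later change in the round.

Consequently, in $S(a^j)$ every item of $W_j$ is rejected with probability at most $\varepsilon_j$, and every item of $W_{j-1}\setminus W_j$ is rejected with probability greater than $\varepsilon_j$. The first item scanned always joins $W_j$, so $W_j$ is nonempty. This completes the construction.

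Any two items of $W_L$ are at distance $1$ in $S(a^L)$, and each is admitted with probability above $1/2$. Axiom 1 forces $|W_L|=1$. Since $|W_0|=N$, some round has $|W_{j-1}|\ge N^{1/L}|W_j|$. Fix that round and let $U=W_{j-1}\setminus W_j$.

The bounds on the increments give

$$\lambda(|U|-Y)\ \le\ G(|U|)-G(Y)\ \le\ \Lambda(|U|-Y).$$

Take expectations, using the upper bound in $S(a^{j-1})$ and the lower bound in $S(a^j)$. This yields

$$\mathbb E_{S(a^{j-1})}G(Y)-\mathbb E_{S(a^j)}G(Y)\ \ge\ (\lambda\varepsilon_j-\Lambda\varepsilon_{j-1})|U|\ \ge\ \gamma\,(N^{1/L}-1)\,|W_j| .$$

The streams $S(a^{j-1})-W_j$ and $S(a^j)-W_j$ have the same distance matrix, so they give the same expectation. We can therefore pass from $S(a^{j-1})$ to $S(a^j)$ by $|W_j|$ single deletions followed by $|W_j|$ single insertions, none involving $U$. One of these $2|W_j|$ steps changes the expectation by the stated amount. ∎

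**Theorem 1.** *Every $c$-filter has sensitivity at least $(K^{1/L}-1)/(6L)$.*

*Proof.* Apply Lemma 3 with $N=K$, $G(y)=y$ and $\varepsilon_j=j/(3L)$, so that $\gamma=1/(3L)$. The change in $\mathbb E\,Y$ is at most the sum in Definition 2. ∎

An unstable record does not immediately give an unstable belief, since the softmax is nonlinear and the filter controls the whole distribution of the scores. The function $G$ in Lemma 3 handles this.

**Theorem 2.** *Let $n=2$, let $K_\tau=\min\{1,\tau\}K$, and suppose $K_\tau\ge16^L$. For every $c$-filter there are a stream $S$, an assignment of outcomes, and an item $e$ supporting neither alternative such that*

$$\|q(S)-q(S-e)\|_1\ \ge\ \frac{K_\tau^{1/L}}{256\,L\,\tau K}.$$

*Proof.* Take $N=\lfloor K_\tau/(4L)\rfloor$. Then $N\ge K_\tau/(8L)$ and $(8L)^{1/L}\le8$, so $N^{1/L}-1\ge K_\tau^{1/L}/16$.

Let $\sigma(z)=1/(1+\exp(-z))$ and $G(y)=\sigma(y/(\tau K))$. We have $(1-z^2/4)/4\le\sigma'(z)\le1/4$ and $N/(\tau K)\le1/(4L)$. Thus we may take $\Lambda=1/(4\tau K)$ and $\lambda=(1-1/(64L^2))\Lambda$. With $\varepsilon_j=j/(3L)$,

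$$\gamma\ \ge\ \Lambda\Big(\frac1{3L}-\frac1{192L^2}\Big)\ \ge\ \frac1{16L\tau K}.$$

Apply Lemma 3. Let the items of $U$ support only alternative 1, and let all other items support neither. Then $q_1=\mathbb E\,G(Y)$ in both streams. The $\ell_1$ distance is twice the gap in $q_1$, so it is at least $\gamma(N^{1/L}-1)$. ∎

Replacing the softmax with another function of the scores does not remove the problem.

**Theorem 3.** *Let $n=2$ and let $K\ge16^L$ be a multiple of $4$. Consider any resolution rule that depends only on the final scores and selects the leader with probability at least $2/3$ whenever one score is at least $3/4$ and the other is at most $1/4$. For every $c$-filter, there are a stream and outcomes for which withholding one item changes the resolution probabilities by $\Omega(6^{-L}K^{1/L-1})$.*

*Proof.* Every item will support exactly one alternative. Let $g(k)$ be the probability that alternative 1 wins when $k$ of the $K$ recorded items support it. Put $N=K/4$, $M=3K/4$ and

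$$G(y)=\frac1M\sum_{b=0}^{M-1}g(y+b).$$

For $0\le y<N$, the increment $G(y+1)-G(y)=(g(y+M)-g(y))/M$ lies in $[1/(3M),1/M]$. Take $\varepsilon_0=0$ and $\varepsilon_j=6^{j-L}/3$ for $j\ge1$. Since $\varepsilon_{j-1}\le\varepsilon_j/6$, we have $\gamma\ge6^{-L}/(3M)$.

Apply Lemma 3. Let $U$ and the first $b$ padding items support alternative 1, and let all other items support alternative 2. At least $M$ padding items enter the record, so alternative 1 wins with probability $\mathbb E\,g(Y+b)$. The average of this over $b<M$ is $\mathbb E\,G(Y)$. Hence some $b$ gives a gap of at least $\gamma(N^{1/L}-1)/2$, and $N^{1/L}-1\ge K^{1/L}/8$. ∎

## 5. Filtering Mechanism

### 5.1 An Optimal Filter

Items within distance $2^j$ of a common item are within distance $2^{j+1}$ of each other. If they suppress each other at that larger scale, the common item has little left to suppress. Doing this at every scale matches the lower bound.

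**Definition 3 (Veto filter).** Let $m=K^{1/L}$. When $u$ arrives, each earlier submission $v$, admitted or not, independently *vetoes* $u$ with probability $m^{-j}$, where $j$ is the least index in $\{0,\dots,L-1\}$ with $d(u,v)\le2^j$. If there is no such index, $v$ does not veto $u$. The item $u$ is admitted if it receives no veto.

Duplicates veto with certainty, and no veto reaches beyond $2^{L-1}\le c$. This is therefore a $c$-filter.

**Theorem 4.** *The veto filter has sensitivity at most $2(LK^{1/L}+1)$. Moreover, for any $n$, any stream $S$, and any set $D$ of $w$ items,*

$$\|q(S)-q(S-D)\|_1\ \le\ \frac{w\,(LK^{1/L}+1)}{\tau K}.$$

*Both bounds also hold conditionally on the verdicts preceding the first withheld item.*

*Proof.* Run the filter on $S$ and $S-D$ with the same coin for each pair of items. Let $R$ and $R'$ be the respective records. Let $Z$ be the set of items of $R'$ that are vetoed in $S$ by a member of $D$.

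The admitted sequence for $S$ arises from the one for $S-D$ in two steps. First delete the items vetoed by $D$. This removes $Z$ from the record and brings in at most $|Z|$ items. Then insert the admitted members of $D$, which brings in at most $w$ items and pushes out at most $w$. Hence

$$\max\{|R\setminus R'|,\ |R'\setminus R|\}\le|Z|+w. \tag{1}$$

Fix $v\in D$, and let $B_j$ be the set of items of $S-D$ that arrive after $v$ and lie within distance $2^j$ of it. The coins of $v$ are independent of $R'$. The expected number of items of $R'$ that $v$ vetoes is therefore at most

$$\sum_{j=0}^{L-1}m^{-j}\,\mathbb E|R'\cap B_j| .$$

For $j\le L-2$, the items of $B_j$ are pairwise within distance $2^{j+1}$. The $i$th of them escapes the vetoes of the preceding $i-1$ with probability at most $(1-m^{-(j+1)})^{i-1}$. Summing over $i$ gives $\mathbb E|R'\cap B_j|\le m^{j+1}$. For $j=L-1$ the same inequality holds because $|R'|\le K=m^L$. Each term of the sum is thus at most $m$, and $\mathbb E|Z|\le wLm$. These estimates use only coins tossed after $v$ arrives, so conditioning on earlier verdicts does not affect them. With $w=1$, inequality (1) gives the sensitivity bound.

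By (1), each score changes by at most $(|Z|+w)/K$. The derivative of $\pi=\mathrm{softmax}(\theta/\tau)$ in a direction $\delta$ has $\ell_1$ norm $\tau^{-1}\sum_i\pi_i|\delta_i-\langle\pi,\delta\rangle|$. This is at most $\|\delta\|_\infty/\tau$ by Cauchy–Schwarz. Integrating between the two score vectors and taking expectations gives the bound on beliefs. ∎

Theorems 1 and 4 determine the optimal sensitivity up to constants for every fixed $c$. Raising the tolerance from $2$ to $3.99$ leaves it at $\Theta(\sqrt K)$, while raising it to $4$ lowers it to $\Theta(K^{1/3})$.

### 5.2 The Gain from Withholding

We now use the payments of Hossain et al. A trader who finds the market at price $p$ and reports $\hat q$ receives $\beta'\log\hat q_\omega-\beta\log p_\omega$ when $\omega$ wins. Here $\beta$ is the current liquidity, and $\beta'\in(0,\beta]$ is the liquidity after her admitted evidence has been credited. We measure evidence by their discriminative score, which is zero for an item supporting no alternative. When $\beta'=\beta$, her best expected payoff is $\beta\,\mathrm{KL}(q\|p)$, where $q$ is her belief.

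Call a price *feasible* if it is a mixture of vectors $\mathrm{softmax}(\theta/\tau)$ with $\theta\in[0,1]^n$. Every truthful report is feasible.

**Theorem 5.** *Consider a trader who holds one item and faces a feasible price.*

1. *Under the veto filter, withholding increases her expected payoff by at most $2\beta(LK^{1/L}+1)/(\tau^2K)$.*
2. *If $n=2$ and $K_\tau\ge16^L$, then under every $c$-filter there is an instance in which withholding increases it by at least $\beta K_\tau^{1/L}/(2048L\tau^2K)$.*

*Proof.* Let $q$ and $q'$ be her beliefs after submitting and after withholding.

For the first claim, withholding earns $\beta\,\mathrm{KL}(q'\|p)$. Submitting and reporting $q$ earns at least $\beta\,\mathrm{KL}(q\|p)$, since $\beta'\le\beta$. Every coordinate of a feasible vector lies between $\exp(-1/\tau)/n$ and $\exp(1/\tau)/n$. Thus $|\log(\xi_i/p_i)|\le2/\tau$ for every $\xi$ on the segment from $q$ to $q'$. By the mean value theorem, for some such $\xi$,

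$$\mathrm{KL}(q'\|p)-\mathrm{KL}(q\|p)=\sum_i(q_i'-q_i)\log\frac{\xi_i}{p_i}\ \le\ \frac2\tau\,\|q'-q\|_1 .$$

Theorem 4 completes the bound.

For the second claim, take the instance of Theorem 2. The trader's item supports neither alternative, so $\beta'=\beta$. At most $K/4$ items support alternative 1 and none supports alternative 2, so $q_1$ and $q_1'$ have log-odds in $[0,1/(4\tau)]$. Give $p_1$ log-odds $-1/(2\tau)$ if $q_1'>q_1$, and $1/(2\tau)$ otherwise. Both prices are feasible.

The derivative of $\mathrm{KL}(\xi\|p)$ in $\xi_1$ is the log-odds of $\xi_1$ minus the log-odds of $p_1$. Between $q$ and $q'$ it has the sign of $q_1'-q_1$ and magnitude at least $1/(4\tau)$. The gain is therefore at least $\beta\|q'-q\|_1/(8\tau)$, and Theorem 2 gives the claim. ∎

For fixed $c$, large $K$ and all $\tau\ge1$, the best incentive guarantee for one-item traders is thus of order $\beta K^{1/L-1}/\tau^2$. In particular, under the plain rule of rejecting duplicates of admitted items, the worst-case gain from withholding does not vanish as the record grows.

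## 6. Practical Considerations

### 6.1 Imperfect Verification

An LLM judge will sometimes violate the axioms, and a platform might prefer to discount similar items instead of rejecting them. The lower bound survives both changes.

**Proposition 1.** *The bound of Theorem 1 holds in each of the following settings.*

1. *Each pair of duplicates is jointly admitted with probability at most $1/10$, and each item covered by Axiom 2 is rejected with probability at most $1/10$.*
2. *Each item receives an irrevocable weight in $[0,1]$, items covered by Axiom 2 receive weight $1$, and any two duplicates have total weight at most $1$. Here sensitivity is the $\ell_1$ change in expected weights on streams of at most $K$ items.*

*Proof.* The averaging in Lemma 2 preserves these conditions. Lemma 3 uses Axiom 2 only to start the construction and Axiom 1 only to conclude that $|W_L|=1$. In the first setting, use the thresholds $\varepsilon_j=1/10+j/(3L)$, which have the same increments as before. Two items of $W_L$ would be jointly admitted with probability at least $1-2\varepsilon_L=2/15>1/10$. In the second setting, omit the padding and replace admission probabilities by expected weights throughout. ∎

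### 6.2 Covering Filters

The veto filter can reject a long chain of items in which each resembles the last, even when the end of the chain is far from the record. A covering filter cannot. We show that covering costs only a polylogarithmic factor in tolerance and sensitivity, once the bound is expressed in terms of the stream length.

**Theorem 6.** *Let $N\ge2$ and $\ell\ge1$ be integers, and let $h=\lceil8\log_2N\rceil$. For every $c\ge2^\ell h^2+1$ there is a covering $c$-filter whose sensitivity on streams of at most $N$ items is $O(\ell N^{1/\ell}\log^2N)$.*

*Proof.* Give each item an independent uniform *priority* in $[0,1]$. Toss the veto coins of Definition 3 with $\ell$ in place of $L$, with $m=N^{1/\ell}$, and with all distances divided by $2h$. Vetoes are then certain within distance $2h$ and impossible beyond $2^\ell h$. An item *survives* if no earlier item of higher priority vetoes it.

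Admit a survivor if no admitted item is within distance $1$. Admit a non-survivor if no admitted item is within distance $c$. This is a covering $c$-filter for every outcome of the coins.

*Two likely events.* Run the filter on $S$ and $S-e$ with the same coins and priorities. We claim that, except with probability $6N^{-3}$, both runs satisfy:

- (a) Every non-survivor is within distance $2^\ell h^2$ of an earlier survivor.
- (b) Every ball of radius $h$ centered at an item of $S$ contains at most $h$ survivors.

For (a), fix the veto coins and start a walk at any item. At each step, reveal the priorities of the items that veto the current one, and move to the highest if it exceeds the current priority. The walk goes back in time and stops at a survivor. The current priority is always the largest revealed so far, so every move is to a newly revealed item. Conditional on a move, the gap between the priority and $1$ at least halves in expectation.

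The expected gap after $h$ moves, counted as zero if the walk stops earlier, is therefore at most $2^{-h}\le N^{-8}$. By Markov's inequality and a union bound, the probability that some walk makes $h$ moves and retains a gap of at least $N^{-4}$ is at most $N^{-3}$. The probability that any item has a smaller gap is also at most $N^{-3}$. Outside these events every walk makes fewer than $h$ moves, each of length at most $2^\ell h$.

For (b), items in such a ball are pairwise within distance $2h$. A survivor in the ball thus has higher priority than all earlier items in the ball. The $i$th item has this property with probability $1/i$, independently over $i$. The number $T$ of such items satisfies $\mathbb E\,2^T\le\prod_{i\le N}(1+1/i)=N+1$. So (b) fails in a given run with probability at most $N(N+1)2^{-h}\le N^{-3}$. This proves the claim.

*Few survivors change.* Let $V$ and $V'$ be the survivors in $S$ and $S-e$, and let $\Delta$ be their symmetric difference. Every member of $\Delta$ other than $e$ belongs to $V'$ and is vetoed by $e$. Let $B_j$ be the items of $S-e$ within distance $2h\cdot2^j$ of $e$.

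Let $j\le\ell-2$. For the $i$th item of $B_j$, the number of earlier items of $B_j$ with higher priority is uniform on $\{0,\dots,i-1\}$. Each of them vetoes it with probability at least $m^{-(j+1)}$. It therefore survives with probability at most

$$\frac1i\sum_{k\ge0}\big(1-m^{-(j+1)}\big)^k=\frac{m^{j+1}}i .$$

Hence $\mathbb E|V'\cap B_j|\le m^{j+1}(1+\ln N)$. This also holds for $j=\ell-1$, since $m^\ell=N$. The coins of $e$ are independent of $V'$, so

$$\mathbb E|\Delta|\ \le\ 1+\sum_{j<\ell}m^{-j}\,\mathbb E|V'\cap B_j|\ \le\ 1+\ell m(1+\ln N).$$

*Few verdicts change.* Suppose (a) and (b) hold in both runs. Once a survivor has been processed, some admitted item is within distance $1$ of it. By (a) and the choice of $c$, every non-survivor is then rejected. The filter thus acts greedily on the graph that joins survivors within distance $1$, separately on each connected component.

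By (b), each component has at most $h$ vertices, since a larger one would have $h+1$ vertices within $h$ steps of any given vertex. A component with no vertex within distance $1$ of $\Delta$ occurs in both runs and receives the same verdicts. Every item admitted in only one run is therefore a member of $V\cup V'$ within distance $h$ of $\Delta$. By (b), there are at most $2h|\Delta|$ such items.

Keeping only the first $K$ admitted items at most doubles the symmetric difference. Adding the contribution of the failure event, the sensitivity is at most $4h\,\mathbb E|\Delta|+6N^{-2}$, as required. ∎

If $c\ge(2h)^4$, we may take $\ell=\lceil L/2\rceil$ and obtain sensitivity $O(LN^{2/L}\log^2N)$. When $N$ is polynomial in $K$, this matches Theorem 1 up to a constant in the exponent and factors polynomial in $L$ and $\log K$. Unlike Theorem 4, this bound averages over all of the filter's randomness, including earlier verdicts.

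## 7. Discussion

Duplicate filtering limits how stable an evidence market can be. In general metric spaces, a market that filters on arrival with fixed tolerance $c$ must let some single item change the record by order $K^{1/L}$ items, and random vetoes prevent anything worse. When the filter does not see outcomes, the same factor appears in beliefs and in the gain from withholding.

Several questions remain. We do not know the optimal exponent for covering filters at a fixed $c\ge2$: our lower bound applies there, but Theorem 6 does not. Our hard instances use general metrics and a worst-case order, so Euclidean embeddings or random arrivals may allow better rates. A filter that inspects outcomes escapes the hypotheses of Theorems 2, 3 and 5, although admission would then depend on which alternative an item favors. Finally, the result of Censor-Hillel et al. suggests postponing deduplication until the market closes. That would require a new closing rule and new evidence payments, since both currently rely on knowing which items count while trading is open.
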